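\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}

\title{Near-Optimal Polynomial-Time Estimation in a Dyadic Link Formation Model with Unknown Unimodal Errors and Unrestricted Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the simplest dyadic model, two of $N$ individuals link with probability $F(\eta_i+\eta_j)$, and neither the fixed effects $\eta_i$ nor the error distribution $F$ are known. It has been argued that ignorance of $F$ costs only computation. I study how much. If $F$ is unimodal, a polynomial-time procedure based on counting friends estimates the linking probabilities with mean squared error $\rho/N$, up to a power of $\log N$, where $\rho$ bounds these probabilities. This is the minimax rate even when $F$ is known. The procedure also ranks the individuals with matching average accuracy. The fixed effects are arbitrary, the network may be sparse, and $F$ need not be smooth. Without restrictions on the fixed effects, the best published polynomial-time rate for dense networks was about $N^{-5/6}$. For mixtures of $k$ unimodal distributions the error bound grows by a factor $k$. This factor disappears if $F$ and the list of coefficient values are known. When they are not, I show that estimators which are low-degree polynomials must lose a small power of $k$, for large $k$ up to $N^{1/100}$.
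\end{abstract}

\section{Introduction}

A researcher who observes a network, and nothing else about its members, may want to know who is popular and which links are likely. The usual model gives each individual a fixed effect and lets a link form when the sum of two effects exceeds a random error. The error is commonly taken to be logistic \citep{CDS,graham} or normal \citep{dzemski}. \citet{gao} shows that, under support conditions, identification does not need such an assumption.

\citet{stephan} estimates the model by matching degrees, with the error distribution replaced by the kernel estimator of \citet{KS}, and argues that this costs computation but no precision. That paper leaves the amount of computation open. Its Newton iteration has no global guarantee, and it reports numerical difficulties when the coefficients are clustered or vary little. It also finds the largest gains over the logit estimator when the error distribution is strongly convex or concave. Can one fast procedure be accurate in all of these situations?

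I show that it can whenever the error distribution is unimodal. This class contains the logistic, normal, Cauchy, exponential and uniform distributions, and every distribution in Stephan's simulations. The procedure ranks the individuals, counts each individual's friends within intervals of that ranking, and ranks again. After $O(\log\log N)$ rounds, a monotone regression yields the linking probabilities at the minimax rate, up to logarithms (Theorem \ref{main}). The bound holds for every coefficient vector. It involves no smoothness constant, no lower bound on the error density and no lower bound on the linking probabilities.

Two further results explain the role of unimodality. With $k$ modes my bound loses a factor $k$. That factor vanishes if the model is known and only the assignment of coefficients to individuals is not (Theorem \ref{known}). If the model is unknown, low-degree polynomial estimators must lose some power of $k$, for large $k\le N^{1/100}$ (Theorem \ref{hard}).

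The closest earlier result for this model is due to \citet{CM}. They sort by degree once and obtain the rate $1/N$, up to logarithms, multiplied by the squared ratio of the largest to the smallest value of the error density over the range of the index. Outliers or a vanishing density make this ratio arbitrarily large, and their general bound is then about $N^{-1/2}$. The model also belongs to the class of matrices that are monotone after an unknown reordering. There, exhaustive search attains $1/N$ up to logarithms \citep{shah,MPW}, while the published polynomial-time rates are about $N^{-3/4}$ \citep{MPW} and $N^{-5/6}$ \citep{LM,PCV}. The optimal rate has been reached in polynomial time for known strongly log-concave links with bounded coefficients \citep{shah}, and for matrices with a bounded number of distinct entries \citep{GCV}. None of these optimality results covers an unknown unimodal $F$ with arbitrary coefficients.

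I take the comparison of partial row sums, followed by a topological sort, from \citet{MPW}. Repeated refinement of a ranking appears in \citet{MWR} and \citet{LM}. The new ingredient is Lemma \ref{key}, an inequality for monotone matrices which shows that two rounds replace the excess error by roughly its square root. It was suggested by the inequality of \citet{LW}, which bounds the area of a planar set by the product of its projections.

Section two states the assumptions and section three the objects to be estimated. Section four defines the estimator. Section five derives its rate from a sequence of lemmas. Section six treats distributions with many modes, and section seven concludes. The remaining proofs are in the appendix.

\section{Model and Assumptions}

{\bf Assumption 1: The Individuals}
\begin{itemize}
\item[1.1] The coefficients $\eta_1,\dots,\eta_N$ are arbitrary unknown real numbers. If they are sampled, all statements hold conditionally on them.
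\end{itemize}

\noindent{\bf Assumption 2: The Network}
\begin{itemize}
\item[2.1] For each of the $L=N(N-1)/2$ pairs, the link $g_{ij}=g_{ji}=\one\{u_{ij}\le\eta_i+\eta_j\}$ is observed.
\item[2.2] The errors $u_{ij}$ are independent across pairs, with unknown distribution function $F$. Thus $i$ and $j$ link with probability $P_{ij}=F(\eta_i+\eta_j)$.
\end{itemize}

\begin{mydef}
A distribution function is {\bf unimodal} if, for some $m$, it is convex on $(-\infty,m]$ and concave on $[m,\infty)$. An atom at $m$ is allowed. A vector is unimodal if its entries first weakly increase and then weakly decrease.
\end{mydef}

\noindent{\bf Assumption 3: The Noise Component}
\begin{itemize}
\item[3.1] $F$ is a mixture of at most $k$ unimodal distributions, where $k$ is unknown.
\end{itemize}

\noindent{\bf Notation}

I write $\rho\in(0,1]$ for any upper bound on $F(2\max_i\eta_i)$. It may depend on $N$, and the estimator does not use it. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. An interval is a set of consecutive integers. The letter $C$ denotes universal constants, and $N$ exceeds a universal constant throughout.

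\section{Identification}

Under these assumptions one network does not determine the coefficients up to location and scale. Suppose that $F$ is strictly increasing and strictly convex over the range of the index, and that the pair sums are distinct. Perturb the coefficients slightly in any direction. The polygon through the new sums and the old probabilities is still increasing and convex, so it extends to a unimodal distribution function that generates the same network.

I therefore estimate the linking probabilities and the ranks of the coefficients, which measure relative popularity. A ranking is a permutation $\sigma$, with $\sigma(i)$ the position of individual $i$. Let $\sigma^*$ sort the coefficients increasingly, with ties broken arbitrarily, and let $\eta_{(x)}$ be the coefficient in position $x$. Put
\[
M_{xy}=F(\eta_{(x)}+\eta_{(y)}),
\]
and write $M_x$ for row $x$. Giving position $y$ to an individual whose true position is $x$ incurs the loss $\|M_y-M_x\|^2$. This loss needs no normalisation of the coefficients.

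The proofs use only two properties of the model.
\begin{itemize}
\item[\bf (M)] Links are independent and $P_{ij}=M_{\sigma^*(i)\sigma^*(j)}$, where $M$ is symmetric, has entries in $[0,\rho]$ and is nondecreasing in each index.
\item[\bf (U)] For $x<y$, the vector $M_y-M_x$ is a sum of $k$ nonnegative unimodal vectors.
\end{itemize}

\begin{lemma}\label{shape}
Assumptions 1 and 2 imply (M). Together with Assumption 3 they imply (U).
\end{lemma}

\noindent{\bf Proof:} Property (M) is immediate. For (U), take a unimodal component $F_l$ with mode $m$, and let $a\ge0$. The function $v\mapsto F_l(v+a)-F_l(v)$ is nonnegative. It is nondecreasing on $(-\infty,m-a]$, concave on $[m-a,m]$ and nonincreasing on $[m,\infty)$. Hence it first rises and then falls. Take $a=\eta_{(y)}-\eta_{(x)}$ and evaluate at $v=\eta_{(x)}+\eta_{(j)}$ for $j=1,\dots,N$.\done

\section{Estimation}

\subsection{The Ranking}

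Let $T=2\lceil\log_2\log_2N\rceil+1$. Give each pair an independent label $\ell_{ij}$, uniform on $\{1,\dots,2T\}$. Round $t$ uses only the links with label $t$, together with a list $\mathcal V_t$ of nonnegative weight vectors. Here $\mathcal V_t$ consists of the indicator vectors of all intervals in $\{1,\dots,N\}$.

Start from any fixed ranking $\sigma_0$. For $t=1,\dots,T$, proceed as follows.
\begin{enumerate}
\item For each ordered pair of individuals $(x,y)$ and each $v\in\mathcal V_t$, compute
\[
z_j=v_{\sigma_{t-1}(j)}\,\one\{\ell_{xj}=\ell_{yj}=t\}\,(g_{yj}-g_{xj}),\qquad j\ne x,y.
\]
\item Record that $y$ is above $x$ if, for some $v$,
\begin{equation}\label{test}
\sum_jz_j>4\Big(\log N\sum_jz_j^2\Big)^{1/2}.
\end{equation}
\item Let $\sigma_t$ be a ranking that respects all records made so far, found by topological sorting. If the records contain a cycle, keep $\sigma_{t-1}$.
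\end{enumerate}
The estimated ranking is $\hat\sigma=\sigma_T$. Condition \eqref{test} is a sign test of whether $y$ has more friends than $x$ in some stretch of the current ranking. With cumulative sums, each round takes $O(N^4)$ operations.

\subsection{The Linking Probabilities}

Let $\mathbb B$ be the set of pairs with labels above $T$, and let $\lambda=100N\log^{3/2}N$. Among symmetric matrices with entries in $[0,1]$ that are nondecreasing in each index, let $\hat\Theta$ minimise
\begin{equation}\label{ls}
\sum_{\{i,j\}\in\mathbb B}\big(g_{ij}-\Theta_{\hat\sigma(i)\hat\sigma(j)}\big)^2+\lambda\,\Theta_{NN}.
\end{equation}
Set $\hat P_{ij}=\hat\Theta_{\hat\sigma(i)\hat\sigma(j)}$ on $\mathbb B$. For the other pairs, repeat both steps with the two halves of the labels exchanged. Problem \eqref{ls} is a convex quadratic programme, and such programmes are solvable in polynomial time \citep{KTK}.

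\section{Rate of Convergence}

\subsection{The Result}

\begin{theorem}\label{main}
Under Assumptions 1--3, or more generally under (M) and (U), the following bounds hold with probability at least $1-N^{-2}$:
\begin{align}
\frac1N\sum_{i=1}^N\big\|M_{\hat\sigma(i)}-M_{\sigma^*(i)}\big\|^2&\le Ck\rho\log^{14}N,\label{rank}\\
\frac1L\sum_{i<j}\big(\hat P_{ij}-P_{ij}\big)^2&\le\frac{Ck\rho\log^{14}N}{N}.\label{prob}
\end{align}
\end{theorem}

For $\rho\ge1/N$, bound \eqref{prob} also holds in expectation, since the loss is at most one. For fixed $k$ it is then optimal up to the logarithm, even if $F$ is known. To see this, let $F$ be uniform on $[0,1]$ and let $\eta_i=\rho/4\pm\varepsilon$, with independent fair signs and $\varepsilon=\sqrt{\rho/N}/20$. Changing the sign of $i$ moves $P_{ij}$ by $2\varepsilon$. The two resulting laws have Kullback--Leibler divergence at most $25N\varepsilon^2/\rho=1/16$. By the two-point bound, every estimator has average risk at least $\varepsilon^2/2=\rho/(800N)$.

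Bound \eqref{rank} has a similar benchmark. Suppose that all probabilities are of order $\rho$ and bounded away from one. An oracle who knows $F$ and all other coefficients cannot reliably decide between the values $\eta_{(x)}$ and $\eta_{(y)}$ for one individual when $\|M_y-M_x\|^2$ is a small multiple of $\rho$. For fixed $k$, the ranking reaches this resolution on average, up to the logarithm.

The theorem also covers two-sided networks and paired comparisons.

\begin{corollary}
Let $F$ satisfy Assumption 3. Consider independent binary observations with means $F(a_i+b_j)$, in a table with $N$ rows and columns in total, or with means $F(a_i-a_j)$ for $1\le i<j\le N$. For arbitrary unknown coefficients, the means can be estimated in polynomial time with expected sum of squared errors at most $CkN\log^{15}N$.
\end{corollary}

\noindent{\bf Proof:} Complete the table to a network by linking no two rows and every two columns, and rank all rows below all columns. Then (M) holds with $\rho=1$. For two individuals on the same side, (U) follows as in Lemma \ref{shape}. For a row $x$ and a column $y$, the vector $M_y-M_x$ increases over the rows and decreases over the columns, so it is unimodal. Theorem \ref{main} therefore applies. For paired comparisons, split the individuals by each binary digit of their index. This gives $\lceil\log_2N\rceil$ tables with $b_j=-a_j$ when, as usual, $F(v)+F(-v)=1$. For general $F$, halve the index range recursively instead. The resulting tables cover all pairs $i<j$, and their sizes sum to at most $N$ at each depth. Tables of bounded size contribute a bounded error each.\done

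\subsection{Proof of Theorem \ref{main}}

Renumber the individuals so that $\sigma^*$ is the identity. I first describe which pairs can be separated after $t$ rounds, by means of nonrandom distances $d_t$.

Let $\mathcal W$ be the set of indicator vectors of nonempty intervals. Put
\[
\nu(v)=\big(\rho\|v\|^2+\|v\|_\infty^2\big)^{1/2},\qquad\tau=\lceil C_1T^2\log N\rceil,\qquad\Lambda=10\log N,
\]
where $C_1$ is a large universal constant. Set $d_0=0$. Given $d_t$, define
\[
w^{(t)}_a=\max\{w_j:d_t(a,j)\le1\},
\]
\begin{equation}\label{dist}
d_{t+1}(x,y)=\max\bigg\{d_t(x,y),\ \sup_{w\in\mathcal W}\frac{|\langle w,M_y-M_x\rangle|}{\tau\,\nu(w^{(t)})}\bigg\}.
\end{equation}
The vector $w^{(t)}$ widens $w$ to allow for the errors in the current ranking.

Each $d_t$ satisfies the triangle inequality. By (M), it also satisfies
\begin{equation}\label{order}
d_t(x',y')\le d_t(x,y)\qquad\text{for }x\le x'\le y'\le y.
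\end{equation}
For a set $E$, let $E^{(t)}$ be the set of points at distance at most one from $E$. Widening the indicator of $E$ gives the indicator of $E^{(t)}$. By \eqref{order}, $E^{(t)}$ is an interval whenever $E$ is.

\begin{lemma}\label{tests}
With probability at least $1-N^{-3}$, $d_t(j,\sigma_t(j))\le1$ for all $j$ and all $t\le T$.
\end{lemma}

The rest of the argument for \eqref{rank} is deterministic. All partitions below divide $\{1,\dots,N\}$ into intervals, called blocks. A partition is {\it resolved at time $t$} if $|J^{(t)}|\le5|J|$ for each block $J$. Its {\it projection} $\Pi$ replaces a vector by its block averages.

\begin{lemma}\label{coarse}
If the blocks of a partition have $d_t$-diameter at most $r$, where $r\ge1$, they can be merged into a partition that is resolved at time $t$ and whose blocks have $d_t$-diameter at most $\Lambda r$.
\end{lemma}

The next lemma is the only one that uses (U).

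\begin{lemma}\label{smooth}
Let $\Pi$ be the projection of a partition resolved at time $t$, and put $\beta=k\rho\tau^2\Lambda$. If $d_{t+1}(x,y)\le r$, where $r\ge1$, then $\|\Pi(M_y-M_x)\|^2\le r^2\beta$.
\end{lemma}

Individuals who cannot be separated thus have similar block averages. They might still differ inside the blocks. Monotonicity limits how much can be hidden there.

\begin{lemma}\label{key}
Take three partitions, each refining the preceding one, with projections $\Pi_0,\Pi_1,\Pi_2$, and put $R_s=\|(I-\Pi_s)M\|^2$. Suppose that, for $s=0,1$,
\[
\|\Pi_s(M_y-M_x)\|^2\le b
\]
whenever $x$ and $y$ lie in one block of partition $s+1$. Then, under (M),
\[
R_2\le Nb+\Lambda\sqrt{Nb\,R_0}.
\]
\end{lemma}

To apply these lemmas, I build partitions backwards in time. Let $\mathcal P_T$ consist of singletons. Given $\mathcal P_{t+1}$, obtain $\mathcal P_t$ from Lemma \ref{coarse}, using $d_t\le d_{t+1}$. For $t<T$, the partition $\mathcal P_t$ is resolved at time $t$, is refined by $\mathcal P_{t+1}$, and has blocks of $d_t$-diameter at most $\Lambda^{T-t}$. Let $\Pi_t$ be its projection and $R_t=\|(I-\Pi_t)M\|^2$.

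Write $T=2m+1$ and $x_j=R_{T-1-2j}/(N\beta)$. For $0\le j<m$, Lemma \ref{smooth} shows that the partitions at times $T-3-2j$, $T-2-2j$ and $T-1-2j$ satisfy the hypothesis of Lemma \ref{key} with $b=\Lambda^{4j+4}\beta$. Hence
\[
x_j\le\Lambda^{4j+4}+\Lambda^{2j+3}\sqrt{x_{j+1}}.
\]
With $y_j=\max\{x_j,\Lambda^{4j}\}$, this gives $y_j\le2\Lambda^{2j+3}\sqrt{y_{j+1}}$. Since $R_0\le N^2\rho^2$ and $\Lambda^{4m}\le N$, we have $y_m\le N$. Iterating, and using $\sum_{j\ge0}(2j+3)2^{-j}=10$ and $2^m\ge\log_2N$,
\[
y_0\le4\Lambda^{10}N^{2^{-m}}\le8\Lambda^{10}.
\]
The diameters grow geometrically towards the early rounds, but the repeated square roots absorb this growth.

On the event of Lemma \ref{tests}, $d_T(i,\hat\sigma(i))\le1$ for every $i$. Split each row difference into its projection under $\Pi_{T-1}$ and the remainder. Lemma \ref{smooth} bounds the first part. Since $\hat\sigma$ is a permutation and $M$ is symmetric, the remainders contribute at most $4R_{T-1}$. Thus
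\[
\sum_i\|M_{\hat\sigma(i)}-M_i\|^2\le N\beta+4R_{T-1}\le33\Lambda^{10}N\beta.
\]
As $T^4\le C\log N$, we have $\beta\le Ck\rho\log^4N$. This proves \eqref{rank}.

\begin{lemma}\label{reg}
With probability at least $1-N^{-3}$,
\[
\sum_{\{i,j\}\in\mathbb B}(\hat P_{ij}-P_{ij})^2\le4\sum_i\|M_{\hat\sigma(i)}-M_i\|^2+2\lambda\rho.
\]
\end{lemma}

Applying this lemma and \eqref{rank} to both halves of the labels proves \eqref{prob}. The total failure probability is at most $4N^{-3}$.\done

\section{Error Distributions with Many Modes}

Exhaustive search attains the rate $1/N$, up to logarithms, whatever the number of modes \citep{shah,MPW}. In dense networks the factor $k$ is therefore not a statistical necessity. The next two results locate its source.

\subsection{Comparison to a Known Model}

Suppose that $F$ and the list of coefficient values are known, but not which value belongs to whom. Then $M$ is known, and there are still $N!$ candidate rankings.

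\begin{theorem}\label{known}
Assume only (M), and let $M$ be known and have rational entries. Then a polynomial-time estimator satisfies \eqref{rank} and \eqref{prob} with $k=1$, with probability at least $1-N^{-2}$.
\end{theorem}

\noindent{\bf Proof:} We may take $\rho=M_{NN}>0$. In \eqref{dist}, let $\mathcal W$ contain all nonzero nonnegative vectors. For $x<y$, consider minimising $\nu(v)^2$ subject to
\[
\langle w,M_y-M_x\rangle\ge1,\qquad0\le w_j\le v_a\ \text{ whenever }d_{t-1}(a,j)\le1.
\]
With one extra variable for $\|v\|_\infty$, this is a convex quadratic programme. Its value is below $\tau^{-2}$ exactly when the supremum defining $d_t(x,y)$ exceeds one. In that case, put the vector $w^{(t-1)}$ of a solution into $\mathcal V_t$. The relations $d_t\le1$ and the lists $\mathcal V_t$, each of size at most $N^2$, are thus computed in polynomial time. Run the estimator of section four with these lists.

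The appendix proves Lemma \ref{tests} for these weights as well. For Lemma \ref{smooth}, take $x<y$ and $w=\Pi(M_y-M_x)$, with value $w_J$ on block $J$. Then $\|w\|_\infty\le\rho$ and $\|w^{(t)}\|^2\le\sum_Jw_J^2|J^{(t)}|\le5\|w\|^2$. So \eqref{dist} gives
\[
\|w\|^2=\langle w,M_y-M_x\rangle\le r\tau\big(\sqrt{5\rho}\,\|w\|+\rho\big),
\]
and hence $\|w\|^2\le7r^2\tau^2\rho$. This is Lemma \ref{smooth} with $k=1$. The rest of the proof is unchanged.\done

\subsection{A Lower Bound When the Model Is Unknown}

An estimator has degree at most $D$ if each $\hat P_{ij}$ is a polynomial of degree at most $D$ in the link indicators. Such estimators include subgraph counts and power iterations. Their failure is commonly taken as evidence of computational hardness \citep{SW,LG}, although it does not prove hardness for all algorithms.

\begin{theorem}\label{hard}
There is a constant $k_0$ such that the following holds for $k_0\le k\le N^{1/100}$. For every estimator of degree at most $k^{1/3000}$, there is a model satisfying Assumptions 1--3, with all $P_{ij}\in[1/4,3/4]$, in which
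\[
\frac1L\sum_{i<j}E\big(\hat P_{ij}-P_{ij}\big)^2\ge\frac{k^{1/300}}{N}.
\]
\end{theorem}

So if $k$ is at most a power of $\log N$, the rate $1/N$ is attained in polynomial time up to logarithms. If $k$ grows faster than every such power, no estimator of polylogarithmic degree attains it in that sense.

The construction has many clusters, each containing a few outliers. Two outliers are more likely to link only if their index falls near one of a hidden set of modes. The other coefficients are arranged so that the expected counts of small trees do not reveal that set. Hiding a direction by matching moments is an idea familiar from \citet{DKS}, and the bound for polynomials follows the cumulant method of \citet{SW}.

\section{Conclusion}

With unimodal errors, linking probabilities and relative popularity can be estimated in polynomial time at the rates of Theorem \ref{main}, however the fixed effects are clustered or scattered. The guarantees are averages over individuals and provide no limiting distribution. I have not optimised the powers of $\log N$, and the bounds are not informative at small sample sizes. Two questions remain open: which power of $k$ is best in polynomial time, and whether knowing $F$ alone removes it.

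\section{Appendix}

\subsection{Accuracy of the Tests (Lemma \ref{tests})}

Condition on the labels and on the links with labels below $t$. Then $\sigma_{t-1}$ is fixed and the links of round $t$ are independent.

{\bf No false records.} Let $y<x$, so that $M_y\le M_x$ entrywise. Given also all $|z_j|$, the nonzero $z_j$ have independent signs, each positive with probability at most $1/2$. By Hoeffding's inequality, \eqref{test} holds with probability at most $N^{-8}$. There are at most $TN^4$ tests.

{\bf Distant pairs are recorded.} Let $x<y$ and $d_{t-1}(x,y)\le1<d_t(x,y)$, and put $\delta=M_y-M_x$. There is a nonrandom $w\in\mathcal W$ with $v=w^{(t-1)}\in\mathcal V_t$ and $\langle w,\delta\rangle>\tau\nu(v)$. The test is invariant to scale, so let $\|w\|_\infty=\|v\|_\infty=1$. Then $\nu(v)\ge1$. The sum
\[
A=\sum_{j\ne x,y}w_j\delta_j\one\{\ell_{xj}=\ell_{yj}=t\}
\]
has independent terms in $[0,1]$. Its unconditional mean is at least
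\[
\frac{\langle w,\delta\rangle-2}{4T^2}\ge\frac{C_1}8\nu(v)\log N.
\]
For large $C_1$, Chernoff's inequality gives $A\ge(C_1/16)\nu(v)\log N$, except with probability $N^{-8}$.

Conditionally, the $z_j$ are independent, $|z_j|\le1$ and $\sum_jEz_j^2\le2\rho\|v\|^2$. By Bernstein's inequality, except with probability $2N^{-8}$,
\[
\sum_jz_j\ge\sum_jEz_j-C\nu(v)\log N,\qquad\sum_jz_j^2\le C\nu(v)^2\log N,
\]
where $C$ does not depend on $C_1$. If the conclusion of the lemma holds at time $t-1$, then $v_{\sigma_{t-1}(j)}\ge w_j$ for all $j$, so $\sum_jEz_j\ge A$. For large $C_1$, \eqref{test} follows.

{\bf Induction.} Outside an event of probability at most $4TN^{-4}\le N^{-3}$, there are no false records and all these deviation bounds hold. The conclusion is trivial at time $0$. If it holds before time $t$, then $\sigma_t$ orders correctly every pair with $d_t>1$.

Suppose that $\sigma_t(j)=a>j$. There are $N-a+1$ individuals $y\ge a$ and only $N-a$ positions above $a$. Hence one such $y$ is placed below $j$. Then $d_t(j,y)\le1$, and \eqref{order} gives $d_t(j,a)\le1$. The case $a<j$ is symmetric.\done

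\subsection{Resolved Partitions (Lemma \ref{coarse})}

Combine the blocks into groups from left to right. A group that starts at the point $a$ takes all subsequent blocks whose left endpoint is within distance one of $a$. Each group has diameter at most $r+1$, and the starting points of consecutive groups are more than one apart.

Call two adjacent groups {\it touching} if their adjacent endpoints are within distance one. By \eqref{order}, a point within distance one of a group lies in that group or in a touching one.

If a group touches a group more than twice its size, draw an arrow to the largest group that it touches, breaking ties arbitrarily. Merge the groups connected by arrows. Each group sends at most one arrow, and sizes more than double along arrows. A merged block $J$ thus consists of one group and at most two chains leading to it, with at most $2\log_2N+1$ groups in total. Its diameter is at most $(2\log_2N+1)(r+2)\le\Lambda r$.

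Consider a group that touches a group $G\subseteq J$. Either it has size at most $2|G|$, or $G$ was merged with a group at least as large as it. In both cases its size is at most $2|J|$. At most two groups outside $J$ touch $J$, so $|J^{(t)}|\le5|J|$.\done

\subsection{Intervals Suffice (Lemma \ref{smooth})}

Let $x<y$ and write $\delta=M_y-M_x=\sum_{l=1}^k\delta_l$ as in (U). Put $w_l=\Pi\delta_l$. For blocks $J_1<J_2<J_3$, every entry of $\delta_l$ on $J_2$ is at least the smaller of its maxima on $J_1$ and $J_3$. Hence $w_l$ is unimodal.

Each nonempty set $E_u=\{j:(w_l)_j>u\}$ is therefore an interval and a union of blocks. It satisfies $|E_u^{(t)}|\le5|E_u|$, so \eqref{dist} gives
\[
\sum_{j\in E_u}\delta(j)\le r\tau\big(\sqrt{5\rho|E_u|}+1\big).
\]
If $s_1\ge s_2\ge\dots$ are the entries of $w_l$, the Cauchy--Schwarz inequality gives
\[
\int_0^\rho\sqrt{|E_u|}\,du=\sum_ns_n\big(\sqrt n-\sqrt{n-1}\big)\le\sqrt{1+\log N}\,\|w_l\|.
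\]
Integrate over $u\in(0,\rho)$ and sum over $l$. Put $z=\|\Pi\delta\|$. The $w_l$ are nonnegative, so $\sum_l\|w_l\|^2\le z^2$, and
\[
z^2=\sum_l\langle w_l,\delta\rangle\le r\tau\Big(\sqrt{5k\rho(1+\log N)}\,z+k\rho\Big).
\]
Since $z^2\le az+b$ implies $z^2\le a^2+2b$, we obtain $z^2\le r^2\tau^2k\rho(7+5\log N)\le r^2\beta$.\done

\subsection{The Square-Root Inequality (Lemma \ref{key})}

Put
\[
A=(I-\Pi_1)M(I-\Pi_1),\qquad B=M-\Pi_0M\Pi_0.
\]
Both matrices are symmetric. Row $i$ of $(I-\Pi_2)M$ is an average of vectors $M_i-M_x$, with $x$ in the block of $i$. By orthogonality and refinement,
\[
R_2=\|(I-\Pi_2)M\Pi_1\|^2+\|(I-\Pi_2)A\|^2\le Nb+\|A\|^2.
\]
Refinement also gives $\|A\|^2=\langle A,B\rangle$. Moreover,
\[
\|B\|^2=\|(I-\Pi_0)M\|^2+\|\Pi_0M(I-\Pi_0)\|^2\le2R_0.
\]
Below, $H$ and $J$ range over the blocks of partition $0$.

{\bf The rows of $A$.} Let $\delta_i$ be the last row of $M$ minus the first row within the block of partition $1$ that contains $i$. By monotonicity, row $i$ of $(I-\Pi_1)M$ is bounded entrywise in absolute value by $\delta_i$. Thus $|A_i|\le\delta_i+\Pi_1\delta_i$ and $\Pi_0|A_i|\le2\Pi_0\delta_i$. By hypothesis,
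\begin{equation}\label{rows}
\sum_J\frac1{|J|}\Big(\sum_{j\in J}|A_{ij}|\Big)^2\le4b\qquad\text{for every }i.
\end{equation}

{\bf The entries of $B$.} Let $B_{HJ}$ be the restriction of $B$ to $H\times J$. It differs from $M$ by a constant, so it is nondecreasing in each index. For $i\in H$, put
\[
n_i=\min\{i-\min H+1,\ \max H-i+1\}.
\]
If $B_{ij}\ge0$, all entries of $B_{HJ}$ with indices at least $i$ and $j$ are at least $B_{ij}$. If $B_{ij}<0$, all entries with indices at most $i$ and $j$ are at most $B_{ij}$. In both cases $n_in_jB_{ij}^2\le\|B_{HJ}\|^2$. By the inequality of arithmetic and geometric means,
\[
|B_{ij}|\le\frac{\|B_{HJ}\|}2\bigg(\frac1{n_i}\sqrt{\frac{|H|}{|J|}}+\frac1{n_j}\sqrt{\frac{|J|}{|H|}}\bigg).
\]

{\bf Combining the bounds.} By symmetry, the two terms contribute equally to $\sum|A_{ij}||B_{ij}|$. Use Cauchy--Schwarz over $J$ with \eqref{rows}, then $\sum_{i\in H}1/n_i\le2(1+\log N)$, and then Cauchy--Schwarz over $H$:
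\begin{align*}
\|A\|^2&\le\sum_H\sum_{i\in H}\frac{\sqrt{|H|}}{n_i}\sum_J\|B_{HJ}\|\frac{\sum_{j\in J}|A_{ij}|}{\sqrt{|J|}}\\
&\le4(1+\log N)\sqrt b\,\sum_H\sqrt{|H|}\Big(\sum_J\|B_{HJ}\|^2\Big)^{1/2}\\
&\le4(1+\log N)\sqrt{Nb}\,\|B\|.
\end{align*}
Since $\|B\|^2\le2R_0$, this is at most $\Lambda\sqrt{NbR_0}$.\done

\subsection{The Regression Step (Lemma \ref{reg})}

Condition on the labels and the links outside $\mathbb B$, which fixes $\hat\sigma$. Let $N'\in[N,2N)$ be a power of two. Form an $N'\times N'$ matrix $\xi$ by placing $g_{ij}-P_{ij}$, for each $\{i,j\}\in\mathbb B$, in the cell above the diagonal with coordinates $\hat\sigma(i)$ and $\hat\sigma(j)$. All other cells are zero. By Hoeffding's inequality, with probability at least $1-N^{-3}$, the sum of $\xi$ over every dyadic square of side $s$ has absolute value at most $2s\sqrt{\log N}$.

Let $U$ be a set of cells that is closed under increasing either index. Decompose it into maximal dyadic squares. On each diagonal of the grid of squares of side $2s$, at most one square meets both $U$ and its complement. There are fewer than $N'/s$ such diagonals. So the decomposition has at most $4N'/s$ squares of side $s$, and
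\[
|\langle\xi,\one_U\rangle|\le8N'(\log_2N'+1)\sqrt{\log N}\le\lambda/2.
\]
Each level set of a feasible $\Theta$ extends to such a set $U$. Integrating over the levels gives $|\langle\xi,\Theta\rangle|\le\lambda\Theta_{NN}/2$.

The matrix $M$ is feasible in \eqref{ls}. Comparing it with $\hat\Theta$ gives
\[
\sum_{\mathbb B}(\hat P_{ij}-P_{ij})^2\le\sum_{\mathbb B}(M_{\hat\sigma(i)\hat\sigma(j)}-M_{ij})^2+2\langle\xi,\hat\Theta-M\rangle+\lambda(M_{NN}-\hat\Theta_{NN}).
\]
The last two terms sum to at most $2\lambda\rho$. Changing one index at a time bounds the first by $4\sum_i\|M_{\hat\sigma(i)}-M_i\|^2$.\done

\subsection{The Lower Bound (Theorem \ref{hard})}

I construct a random model and bound the average risk, which is at most the worst-case risk. The notation is local to this subsection. Put $K=\lfloor k^{1/10}\rfloor$, so that $K$ is large and $N\ge K^{1000}$. Set
\[
D=\lfloor K^{1/250}\rfloor,\qquad h=\frac1{8K},\qquad q=K^{-1/2},\qquad p^2=\frac{K^{51/20}}N.
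\]
Then $D\ge k^{1/3000}$. For the levels $t=0,\dots,2K-2$, draw independent Bernoulli variables $a_t$ with mean $q$.

\medskip\noindent{\bf Step 1: The coefficients.} Take a field of characteristic two with size in $[2K,4K)$. Evaluate each polynomial of degree at most four at $2K-1$ distinct points, and keep one binary coordinate of each value. This gives a list $\Gamma$ of at most $(4K)^5$ binary words, indexed by the polynomials. Any five coordinates of a uniformly drawn entry are independent fair bits. Let $\gamma^0$ be the entry of the zero polynomial.

Independently of each other and of $a$, individuals receive a uniform cluster $c_i\in\{0,\dots,K-1\}$ and an independent type. The ordinary types are
\[
b=(\zeta,l,\gamma)\in\{0,\dots,4\}\times\{1,\dots,5\}\times\Gamma,
\]
each with probability $\pi=(1-p)/(25|\Gamma|)\ge p$. The outlier type $*$ has probability $p$ and $\zeta=6$. Let $s_i$ indicate that $i$ is an outlier.

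Give the types distinct integers $n_b$ with $d$ ternary digits, all in $\{0,1\}$, where $d$ is minimal. Then $Q=3^d=O(K^8)$. As there are no carries, $n_{b'}+n_{b''}\equiv2n_b\pmod Q$ only if $b'=b''=b$.

For an individual of type $b$, draw $U_1,\dots,U_5$ uniformly from $\{0,\dots,Q-1\}$, conditionally on their sum being $n_b$ modulo $Q$. Any four of them are independent and uniform. So the first four moments of their sum do not depend on $b$. Set
\[
z_i=5Q\zeta+U_1+\dots+U_5,\qquad\eta_i=70Qc_i+z_i.
\]
We always have $z_i+z_j<70Q$, and $z_i+z_j\ge60Q$ exactly when both individuals are outliers.

\medskip\noindent{\bf Step 2: The error distribution.} Let $L_0,\dots,L_4$ be the interpolation weights with $\sum_\zeta L_\zeta\psi(\zeta)=\psi(6)$ for all polynomials $\psi$ of degree at most four. Put $\omega=C_0h(p/\pi)^{6/5}$. For each $\zeta\le4$, choose $x_{\zeta1},\dots,x_{\zeta5}\in(0,6)$ such that
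\begin{equation}\label{match}
\sum_{l=1}^5\big(x_{\zeta l}^e-l^e\big)=-L_\zeta\,\frac p\pi\Big(\frac{ph}{\pi\omega}\Big)^e,\qquad e=1,\dots,5.
\end{equation}
The right side has absolute value at most $|L_\zeta|/C_0$. The first five power sums have a nonsingular Jacobian at $(1,\dots,5)$. By the inverse function theorem, a solution exists if $C_0$ is a large universal constant.

Define $B_*(t)=ha_t$. For $b=(\zeta,l,\gamma)$, with $\oplus$ denoting addition modulo two, define
\[
B_b(t)=\begin{cases}\omega x_{\zeta l}\,a_t&\text{if }\gamma=\gamma^0,\\ \omega l\,(a_t\oplus\gamma_t)&\text{otherwise.}\end{cases}
\]
For each level $t$ and integer $0\le w<70Q$, put
\[
F(70Qt+w)=\frac14+2ht+6\omega w+\begin{cases}B_*(t)&\text{if }w\ge60Q,\\ B_b(t)&\text{if }w<60Q,\ w\equiv2n_b\ (\mathrm{mod}\ Q),\ b\ne*,\\0&\text{otherwise.}\end{cases}
\]
Let $\varepsilon=420Q\omega=O(K^{13}p^{6/5})$. Then
\begin{equation}\label{small}
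N\varepsilon^2\le K^{30}N^{-1/5}\le N^{-1/6}/K,
\end{equation}
and in particular $\varepsilon\le h$. Since $0\le B_b\le6\omega$ for ordinary types, $F$ is nondecreasing on these integers, with values in $[1/4,3/4]$. Extend it to a step distribution function. It has $O(K^9)\le k$ atoms, so Assumption 3 holds.

With $t_{ij}=c_i+c_j$ and $\mu_{ij}=1/4+2ht_{ij}$, we have $P_{ij}=\mu_{ij}+\Delta_{ij}$, where
\[
\Delta_{ij}=6\omega(z_i+z_j)+\one\{b_i=b_j\}B_{b_i}(t_{ij}),\qquad0\le\Delta_{ij}-ha_{t_{ij}}s_is_j\le\varepsilon.
\]
For a set of pairs $H$, viewed as a graph, write $\Delta^H$ for the product of the $\Delta_{ij}$ over $H$. Steps 3 and 4 are conditional on the clusters.

\medskip\noindent{\bf Step 3: Small forests.} If $H$ is a forest with at most five edges, then $E[\Delta^H\mid a]$ does not depend on $a$.

To see this, expand the product. Each term chooses the edges that contribute a factor $B$, and a monomial in the $z_i$. Its expectation factorises over the components formed by the chosen edges. Isolated vertices give factors free of $a$.

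A component with $e\ge1$ edges, at levels $t_1,\dots,t_e$, forces its $e+1$ vertices to have one type. Its monomial has degree at most four. By Step 1, the expectation of that monomial given the type is $\psi(\zeta)$, for one polynomial $\psi$ of degree at most four. Up to a constant factor, the component contributes
\begin{align*}
&\pi(\pi\omega)^e\sum_{\zeta,l}\psi(\zeta)\,l^e\sum_{\gamma\in\Gamma}\prod_{n=1}^e(a_{t_n}\oplus\gamma_{t_n})\\
&\qquad+\Big[\pi(\pi\omega)^e\sum_{\zeta,l}\psi(\zeta)(x_{\zeta l}^e-l^e)+p(ph)^e\psi(6)\Big]\prod_{n=1}^ea_{t_n}.
\end{align*}
The first line is free of $a$ by the choice of $\Gamma$. The bracket vanishes by \eqref{match}.

\medskip\noindent{\bf Step 4: Cumulants.} Let $X=a_{t_{12}}s_1s_2$. Define $\kappa_H$ recursively by
\begin{equation}\label{cum}
E[X\Delta^H]=\sum_{H'\subseteq H}\kappa_{H'}E[\Delta^{H\setminus H'}].
\end{equation}
Let $f$ be a polynomial of degree at most $D$ in the links $g$. As the links are binary, $f$ may be taken multilinear. Checking the products of the $g_{ij}-\mu_{ij}$ shows that
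\[
E[Xf(g)]=\sum_H\kappa_HE[\partial_Hf(P)].
\]
Expand $f(g)$ around $P$ and use the conditional independence of the links and Jensen's inequality. This gives
\[
Ef(g)^2\ge\sum_H(3/16)^{|H|}\big(E\,\partial_Hf(P)\big)^2.
\]
By Cauchy--Schwarz,
\begin{equation}\label{corr}
\big(E[Xf(g)]\big)^2\le Z\,Ef(g)^2,\qquad Z=\sum_{|H|\le D}(16/3)^{|H|}\kappa_H^2.
\end{equation}

Suppose that $H$ has a component $H_1$ which avoids $\{1,2\}$ and is a tree with one to five edges. By Step 3, for $A\subseteq H\setminus H_1$ and $A'\subseteq H_1$,
\[
E[X\Delta^{A\cup A'}]=E[X\Delta^A]\,E[\Delta^{A'}],
\]
and the same holds without $X$. Hence the numbers $\kappa_A\one\{A'=\emptyset\}$ solve \eqref{cum} on the subsets of $H$. The solution is unique, so $\kappa_H=0$. Call all other graphs {\it admissible}.

Put $\bar\Delta_{ij}=\varepsilon+ha_{t_{ij}}s_is_j$. For polynomials with nonnegative coefficients in independent Bernoulli variables, the product of expectations is at most the expectation of the product. Induction in \eqref{cum}, with $1+\sum_{j<e}\binom ej(j+1)^j\le(e+1)^e$, gives for $|H|=e$
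\[
|\kappa_H|\le(e+1)^eE[s_1s_2\bar\Delta^H]=(e+1)^ep^2\sum_{S\subseteq H}\varepsilon^{e-|S|}h^{|S|}p^{v(S)}q^{m(S)}.
\]
Here $v(S)$ counts the vertices of $S$ other than $1$ and $2$, and $m(S)$ counts the distinct levels of its edges.

\medskip\noindent{\bf Step 5: Counting graphs.} Identify the vertices $1$ and $2$, and let $r(S)$ be the number of edges in a spanning forest of $S$ after this identification. These edges also form a forest in the original graph. Order them so that each has a new endpoint. Given the earlier edges, each level is new with probability at least $1-(D-1)/K$. Averaging over the clusters therefore gives $Eq^{2m(S)}\le(D/K)^{r(S)}$.

Put $\theta=DK^{-9/20}$ and $\phi=DK^{-1/40}$. I claim that for admissible $H$ and all $S\subseteq H$,
\begin{equation}\label{weight}
N^{v(H)}\varepsilon^{2|H\setminus S|}h^{2|S|}p^{2v(S)}(D/K)^{r(S)}\le\phi^{|H|}.
\end{equation}
Both sides factorise over the components, so consider one component with $e$ edges. Extend the forest of $S$ to a spanning tree, and assign one factor $N$ to each tree edge. A forest edge then costs $Np^2h^2D/K\le\theta$. Any other tree edge costs $N\varepsilon^2\le\theta$. An edge outside the tree costs at most $K^{-2}\le\theta$. There are three cases.
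\begin{itemize}
\item The component containing the identified vertex has no factor $N$ left over. It costs at most $\theta^e\le\phi^e$.
\item Another component that meets $S$ has a leftover factor of at most $Np^2=K^{51/20}$. If it is a tree, then $e\ge6$ and it costs at most $K^{51/20}\theta^e\le\phi^e$. Otherwise $e\ge3$, and it costs at most $K^{11/20}\theta^{e-1}\le\phi^e$.
\item Another component that avoids $S$ costs $N(N\varepsilon^2)^e$ with $e\ge6$ if it is a tree, and at most $(N\varepsilon^2)^e$ otherwise. By \eqref{small}, both are at most $K^{-e}\le\phi^e$.
\end{itemize}
This proves \eqref{weight}.

A graph with $e$ edges is specified by one of at most $(2e+2)^{2e}$ patterns, and at most $N^{v(H)}$ choices of vertices. Square the bound on $\kappa_H$ and apply Cauchy--Schwarz to its $2^e$ terms. Averaging over the clusters and using \eqref{weight},
\[
EZ\le p^4\sum_{e=0}^D(CD^4\phi)^e\le2p^4,
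\]
because $D^4\phi\le K^{-1/200}$.

\medskip\noindent{\bf Step 6: The risk.} Apply \eqref{corr} to $f=(\hat P_{12}-\mu_{12})/h$, and use Cauchy--Schwarz over the clusters. Unconditionally, $(E[Xf])^2\le2p^4Ef^2$. Hence
\[
E(f-X)^2\ge EX^2-2p^4=qp^2-2p^4\ge qp^2/2.
\]
Since $|P_{12}-\mu_{12}-hX|\le\varepsilon\le N^{-1/2}$,
\[
\big(E(\hat P_{12}-P_{12})^2\big)^{1/2}\ge hp\sqrt{q/2}-\varepsilon\ge\frac{K^{1/40}/\sqrt{128}-1}{\sqrt N}.
\]
For large $k_0$, the square of the right side is at least $k^{1/300}/N$. The same argument applies to every pair.\done

\renewcommand\refname{Bibliography}
\begin{thebibliography}{99}
\bibitem[Chatterjee et al.(2011)]{CDS} Chatterjee, S., P. Diaconis and A. Sly (2011). Random graphs with a given degree sequence. {\it Annals of Applied Probability} 21.
\bibitem[Chatterjee and Mukherjee(2019)]{CM} Chatterjee, S. and S. Mukherjee (2019). Estimation in tournaments and graphs under monotonicity constraints. {\it IEEE Transactions on Information Theory} 65. arXiv:1603.04556.
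\bibitem[Diakonikolas et al.(2017)]{DKS} Diakonikolas, I., D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it FOCS}.
\bibitem[Dzemski(2019)]{dzemski} Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. {\it Review of Economics and Statistics} 101.
\bibitem[Gao(2020)]{gao} Gao, W. Y. (2020). Nonparametric identification in index models of link formation. {\it Journal of Econometrics} 215.
\bibitem[Graf et al.(2024)]{GCV} Graf, M., A. Carpentier and N. Verzelen (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.
\bibitem[Graham(2017)]{graham} Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. {\it Econometrica} 85.
\bibitem[Klein and Spady(1993)]{KS} Klein, R. W. and R. H. Spady (1993). An efficient semiparametric estimator for binary response models. {\it Econometrica} 61.
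\bibitem[Kozlov et al.(1980)]{KTK} Kozlov, M. K., S. P. Tarasov and L. G. Khachiyan (1980). The polynomial solvability of convex quadratic programming. {\it USSR Computational Mathematics and Mathematical Physics} 20.
\bibitem[Liu and Moitra(2020)]{LM} Liu, A. and A. Moitra (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. {\it COLT}.
\bibitem[Loomis and Whitney(1949)]{LW} Loomis, L. H. and H. Whitney (1949). An inequality related to the isoperimetric inequality. {\it Bulletin of the American Mathematical Society} 55.
\bibitem[Luo and Gao(2024)]{LG} Luo, Y. and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. {\it Annals of Statistics} 52.
\bibitem[Mao et al.(2020)]{MPW} Mao, C., A. Pananjady and M. J. Wainwright (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. {\it Annals of Statistics} 48.
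\bibitem[Mao et al.(2018)]{MWR} Mao, C., J. Weed and P. Rigollet (2018). Minimax rates and efficient algorithms for noisy sorting. {\it ALT}.
\bibitem[Pilliat et al.(2024)]{PCV} Pilliat, E., A. Carpentier and N. Verzelen (2024). Optimal rates for ranking a permuted isotonic matrix in polynomial time. {\it SODA}. arXiv:2310.01133.
\bibitem[Schramm and Wein(2022)]{SW} Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. {\it Annals of Statistics} 50.
\bibitem[Shah et al.(2017)]{shah} Shah, N. B., S. Balakrishnan, A. Guntuboyina and M. J. Wainwright (2017). Stochastically transitive models for pairwise comparisons: statistical and computational issues. {\it IEEE Transactions on Information Theory} 63.
\bibitem[Stephan(2024)]{stephan} Stephan, L. S. (2024). Semiparametric estimation of individual coefficients in a dyadic link formation model lacking observable characteristics. arXiv:2408.04552.
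\end{thebibliography}

\end{document}
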